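# Compact Autoregressive Networks in Reverse Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary Gaussian vector autoregression, read from the future to the past, is again an autoregression of the same order. We ask whether the backward network is compact when the forward network has low Tucker ranks $(r_1,r_2,r_3)$. For $N$ sequences, $P$ lags and almost all weights, the first two backward ranks are both exactly $\min\{N,r_1+r_2,Pr_1,Pr_2\}$. For all sufficiently large $P$, the third is $\min\{N,r_1+r_2\}^2$, however small $r_3$ is. If only the lag direction is compressed, the backward tensor has full Tucker ranks for every $N$ and $P$. As a result, every nontrivial Tucker constraint with at least two lags generically identifies the direction of time. We also characterize the networks that have a single temporal kernel in both directions, and show that every backward network can be approximated with a temporal rank that does not depend on $N$ or $P$.

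## 1 Introduction

Autoregressive models are run in both directions of time. The backward model is used for backcasting, for recursive fitting and for checking Granger causality. For high-dimensional sequences, either model has $N^2P$ weights and must be compressed before it can be learned.

Wang et al. (2019) stacked the weight matrices into a tensor and imposed low Tucker ranks, which gives the linear Tucker AutoRegressive (TAR) net; see also Wang et al. (2022). Its distinctive feature is the third rank, through which all pairs of sequences share a few temporal kernels. This paper asks whether such compactness belongs to the sequence itself or to the direction in which the sequence is read.

Time reversal is well understood without rank constraints. A scalar stationary Gaussian sequence is reversible (Weiss, 1975), and a reversed Gaussian vector autoregression is another one of the same order (Whittle, 1963; Anděl, 1972). Bauer et al. (2016) therefore used non-Gaussian errors to infer the direction of time. With one lag, the forward and backward weight matrices are similar and have equal rank (Winkler et al., 2016).

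The closest work is Cubadda et al. (2019). They observed that, with more than one lag, a reduced rank of $(A_1,\dots,A_P)$ need not be shared by the two directions, and used this to distinguish causal from noncausal Gaussian models. The idea of orienting a sequence by a rank is theirs, and it concerns the first Tucker mode. To our knowledge, the backward ranks of a Tucker model have not been determined, and the third mode has not been studied under reversal. That mode is the difficult one. The first two backward ranks can be read from autocovariances and inverse autocovariances, whereas the third depends on a matrix spectral factorization.

Our contributions are as follows.

1. We determine the first two generic backward ranks for all dimensions, ranks and lag orders.

2. We determine the third for short and for long lag windows, and for all windows when only the lag direction is compressed. We complement this with an exact criterion for a single kernel and a dimension-free approximation bound.

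3. We show that every nontrivial Tucker constraint with $P\ge2$ generically identifies the direction of time, including those that leave the first two modes at full rank.

Section 2 introduces the backward network and analyzes its ranks. Section 3 treats the direction of time, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Backward Autoregressive Network

### 2.1 Preliminaries and Background

**Notation.** We write $\operatorname{col}(A)$, $\|A\|$ and $\sigma_k(A)$ for the column space, operator norm and $k$th largest singular value of $A$. For a matrix function $F$ on the unit circle, $F^*$ is its pointwise conjugate transpose and $\int F$ is its average.

**Tucker ranks.** The Tucker ranks of the tensor with slices $A_1,\dots,A_P\in\mathbb R^{N\times N}$ are the dimensions of
$$\textstyle\sum_j\operatorname{col}(A_j),\qquad \sum_j\operatorname{col}(A_j^\top),\qquad \operatorname{span}\{A_1,\dots,A_P\}.$$
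They are called the response, predictor and temporal ranks. They are at most $(r_1,r_2,r_3)$ exactly when
$$A_j=\sum_{k=1}^{r_3}U_3(j,k)\,U_1G_kU_2^\top \tag{1}$$
for some $U_1\in\mathbb R^{N\times r_1}$, $U_2\in\mathbb R^{N\times r_2}$, $U_3\in\mathbb R^{P\times r_3}$ and $G_k\in\mathbb R^{r_1\times r_2}$.

We assume that $1\le r_1,r_2\le N$, that $1\le r_3\le P$, and that each rank is at most the product of the other two. The ranks of every nonzero tensor satisfy these inequalities. Throughout,
$$r=\min\{r_1,r_2\},\qquad m=\min\{N,r_1+r_2\}.$$

### 2.2 Forward and Backward Networks

Let $\{y_t\}$ be the stationary sequence generated by
$$y_t=A_1y_{t-1}+\dots+A_Py_{t-P}+e_t$$
with weights (1). Put $\mathcal A(z)=I-\sum_jA_jz^j$. The two conditions of Wang et al. (2019) are in force throughout.

**Condition 1.** $\det\mathcal A(z)\neq0$ for $|z|\le1$.

**Condition 2.** The $e_t$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite, and $e_t$ is independent of $y_{t-1},y_{t-2},\dots$.

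The reversed sequence has a unique representation satisfying the same conditions (Whittle, 1963),
$$y_t=\tilde A_1y_{t+1}+\dots+\tilde A_Py_{t+P}+\tilde e_t,\qquad \operatorname{var}(\tilde e_t)=\tilde\Sigma .$$
We call it the *backward network*, and denote its Tucker ranks by $(\tilde r_1,\tilde r_2,\tilde r_3)$.

Let $\Gamma_k=\mathbb E\,y_ty_{t-k}^\top$. Reversal transposes each $\Gamma_k$. Computing $\Phi=(\sum_k\Gamma_kz^k)^{-1}$ from both networks therefore gives
$$\Phi=\mathcal A^*\Sigma^{-1}\mathcal A=\mathcal B D\mathcal B^*,\qquad \mathcal B(z)=I-\sum_j\tilde A_j^\top z^j,\quad D=\tilde\Sigma^{-1}. \tag{2}$$

**Definition 1.** A property holds *generically* if, for each fixed $\Sigma$, it holds for all $(G_k,U_1,U_2,U_3)$ that satisfy Condition 1 and lie outside the zero set of some nonzero polynomial. In particular, it then holds for almost all stable weights.

### 2.3 Rank Analysis

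We first bound the loss of compactness that reversal can cause.

**Theorem 1.** *Every network (1) satisfies*
$$\tilde r_1,\tilde r_2\le\min\{m,Pr\},\qquad \tilde r_3\le\min\{P,m^2\}.$$

Neither bound involves $r_3$. Our main result shows that this is not a weakness of the bounds.

**Theorem 2.** *The following hold generically.*

*(i) For all $N$ and $P$, $\ \tilde r_1=\tilde r_2=\min\{m,Pr\}$.*

*(ii) For all $N$ and $P$, $\ \tilde r_3\ge\min\{P,r^2\}$. Hence $\tilde r_3=\min\{P,m^2\}$ whenever $P\le r^2$ or $r_1=r_2=N$.*

*(iii) If $P\ge P_0$, where $P_0$ depends only on $(r_1,r_2,r_3)$, then $\tilde r_3=m^2$.*

Thus, for large $N$ and $P$, reversal acts on the ranks by
$$(r_1,r_2,r_3)\ \longmapsto\ \big(r_1+r_2,\ r_1+r_2,\ (r_1+r_2)^2\big).$$
The last entry is the largest temporal rank that the first two allow. No sharing of temporal kernels remains.

**Remark 1.** The proof does not give an explicit $P_0$. When $r<N$ and $r^2<P<P_0$, we obtain only $r^2\le\tilde r_3\le\min\{P,m^2\}$. For $r_1=r_2$, these bounds are within a factor of four.

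For a single temporal kernel, the networks that remain separable can be listed without any genericity assumption.

**Theorem 3.** *Let $A_j=w_jB$ with $w\ne0$ and $B\neq0$. Then $\tilde r_3=1$ if and only if exactly one $w_j$ is nonzero or $\Sigma^{-1/2}B\Sigma^{1/2}$ is a normal matrix.*

These theorems concern exact ranks. To treat approximation, let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathcal A^*\mathcal A$ over the unit circle (Basu and Michailidis, 2015), and put
$$\kappa=\frac{\lambda_{\max}(\Sigma)\,\mu_{\max}}{\lambda_{\min}(\Sigma)\,\mu_{\min}}.$$

**Theorem 4.** *Let $0<\epsilon<1$ and $d=\lceil\kappa\log(\kappa/\epsilon)\rceil$. For every network (1), there are matrices $A_1',\dots,A_P'$ of temporal rank at most $2(r_3+1)^{2d}$ such that*
$$\|(\tilde A_1,\dots,\tilde A_P)-(A_1',\dots,A_P')\|\le\epsilon .$$

For fixed $\kappa$ and $r_3$, this rank is polynomial in $1/\epsilon$ and does not depend on $N$, $P$, $r_1$ or $r_2$.

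## 3 Direction of Time

### 3.1 Identification

Call the Tucker constraint *trivial* if $(r_1,r_2,r_3)=(N,N,\min\{P,N^2\})$, in which case every tensor satisfies it.

**Corollary 1.** *If $P\ge2$ and the constraint is nontrivial, then generically the backward network violates it. If $P=1$ or the constraint is trivial, the backward network always satisfies it.*

In particular, sharing temporal kernels is enough to orient a Gaussian sequence, even when the response and predictor ranks are full in both directions.

### 3.2 Sample Complexity Analysis

When the response rank is reduced, the direction can be found without training either network. Suppose that $r_1<\min\{N,Pr\}$, and put
$$L=\lfloor r_1/r\rfloor+1,\qquad \delta=\sigma_{r_1+1}(\Gamma_1^\top,\dots,\Gamma_L^\top),\qquad \Lambda=\lambda_{\max}(\Sigma)/\mu_{\min}.$$
We are given $T$ consecutive observations in an unknown orientation. For each orientation, compute $\hat\Gamma_k=(T-k)^{-1}\sum_{t>k}y_ty_{t-k}^\top$. Select the orientation with the smaller value of $\sigma_{r_1+1}(\hat\Gamma_1,\dots,\hat\Gamma_L)$.

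**Theorem 5.** *Generically $\delta>0$. There are absolute constants $C,c>0$ such that, if $\delta>0$ and $T\ge\max\{2L,\,CLN\Lambda^2/\delta^2\}$, the selected orientation is correct with probability at least $1-2L\exp\{-cT\delta^2/(L\Lambda^2)\}$.*

The lag order enters only through $\delta$ and $\Lambda$. If $r_1\le r_2$, the rule uses two autocovariances, however large $P$ is.

## 4 Examples

**Two sequences.** Let $\Sigma=I$, $y_{1t}=e_{1t}$ and $y_{2t}=y_{1,t-1}+y_{1,t-2}+e_{2t}$. The forward ranks are $(1,1,1)$. Regressing $y_t$ on its future gives
$$\tilde A_1=\frac15\begin{pmatrix}-2&1\\1&2\end{pmatrix},\qquad \tilde A_2=\frac15\begin{pmatrix}0&2\\0&-1\end{pmatrix},$$
so the backward ranks are $(2,2,2)$.

**A macroeconomic architecture.** Wang et al. (2019) used $N=40$, $P=4$ and ranks $(4,3,2)$, a network with 312 weights. By Theorem 2, its generic backward ranks are $(7,7,4)$, for which the same architecture has 772 weights.

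**One shared kernel.** The network $A_j=w_jB$ has $N^2+P$ weights. Its generic backward ranks are $(N,N,\min\{P,N^2\})$, the same as those of an unrestricted tensor.

## 5 Conclusion and Discussion

The compactness of a linear TAR net depends on the direction of time. Reversal adds the two cross-sectional ranks and, in the regimes of Theorem 2, raises the temporal rank to its maximum. This asymmetry identifies the direction of a Gaussian sequence.

Three questions remain. First, we conjecture that generically $\tilde r_3=\min\{P,m^2\}$ for every $P$. Second, we do not know whether the polynomial dependence on $1/\epsilon$ in Theorem 4 is necessary. Third, the optimal sample size for orienting a sequence is unknown, particularly when only the temporal rank is reduced.

## Appendix A: Technical Proofs

### A.1 Proofs of Theorems

We use three observations repeatedly.

- An invertible linear change of coordinates preserves all forward and backward ranks. We may thus take $\Sigma=I$, and an example with one $\Sigma$ yields an example with any other.
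- The $\Gamma_k$ solve linear equations in which the forward weights appear polynomially, and the $\tilde A_j$ are regression coefficients. Both are therefore rational functions of the forward weights, without poles under Condition 1. A lower bound on a rank is the nonvanishing of a minor, so it holds generically once it holds for one stable network of the form (1).
- If a finite list of vectors converges, its rank is eventually at least the rank of the limit.

**Proof of Theorem 1.** Take $\Sigma=I$ and let $\mathcal S=\operatorname{col}(U_1)+\operatorname{col}(U_2)$, so that $\dim\mathcal S\le m$. The projection of $y_t$ on $\mathcal S^\perp$ is white noise and is independent of the projection on $\mathcal S$. Hence the rows and columns of every $\tilde A_j$ lie in $\mathcal S$. This gives $\tilde r_1,\tilde r_2\le m$ and $\tilde r_3\le\min\{P,m^2\}$.

Each matrix in Lemma A.2 has as a factor the block Hankel matrix $(A_{j+k})$ or $(A_{j+k}^\top)$. Here $0\le j<P$, $1\le k\le P$, and $A_l=0$ for $l>P$. By (1), these factors have rank at most $Pr$. ∎

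**Proof of Theorem 2(i).** If $P=1$, then $r_1=r_2$ and $\tilde A_1=\Gamma_0A_1^\top\Gamma_0^{-1}$, which proves the claim. Let $P\ge2$, $\Sigma=I$ and $q=\min\{P-1,r_3\}$.

Take $Q\in\mathbb R^{N\times r}$ with orthonormal columns. Take generic $F_1,\dots,F_q\in\mathbb R^{N\times r}$ with columns in one generic subspace of dimension $\max\{r_1,r_2\}$, and put $F_j=F_q$ for $q<j\le P$. Then $F_{P-1}=F_P$, and $F_1^\top F_P$ is invertible. Since $\max\{r_1,r_2\}\le rr_3$,
$$\operatorname{rank}(Q,F_1,\dots,F_{P-1})=\min\{m,Pr\}. \tag{3}$$
Set $A_j=\lambda QF_j^\top$ if $r=r_1$, and $A_j=\lambda F_jQ^\top$ otherwise. This network has the form (1) and is stable for small $\lambda$. Moreover, $\Gamma_0=I+O(\lambda^2)$ and $\Gamma_j=A_j+O(\lambda^2)$ for $1\le j\le P$.

By Lemma A.2, each of $\tilde r_1,\tilde r_2$ is the rank of a matrix $(S_1,\dots,S_P)$ with
$$S_k=\sum_{j=0}^{P-k}C_jM_{k+j},\qquad C_0=I+O(\lambda^2),\qquad C_j=\pm\lambda M_j^\top+O(\lambda^2)\quad(j\ge1).$$
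Here either $M_j=QF_j^\top$ for all $j$, or $M_j=F_jQ^\top$ for all $j$.

In the first case, $(S_1,\dots,S_P)$ equals $(C_0Q,\dots,C_{P-1}Q)$ times the block Hankel matrix $(F_{j+k}^\top)$. The latter is block antitriangular and has full row rank, because $F_P^\top$ does. As $\lambda\to0$, we have $C_0Q\to Q$ and $C_jQ/\lambda\to\pm F_j$.

In the second case, $S_kQ\to F_k$ and
$$(S_{P-1}-S_P)Q/\lambda=C_1F_P/\lambda\to\pm QF_1^\top F_P .$$

In both cases the rank is eventually at least (3). Theorem 1 gives equality. ∎

**Proof of Theorem 2(ii).** The temporal rank $\tilde r_3$ is the dimension of the span of the polynomial entries of $\mathcal B-I$. It suffices to find a network on $\mathbb R^r$ with one temporal kernel and $\tilde r_3\ge n:=\min\{P,r^2\}$, since independent white noise coordinates can be appended. Assume $n\ge2$, the other case being immediate.

We expand around independent scalar autoregressions. The terms of the expansion are rational in the kernel, and we compute their rank near an unstable kernel at which they have poles.

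*Step 1: expansion.* Fix distinct nonzero reals $t_1,\dots,t_r$. Let $w(\zeta)$ be a small real polynomial of degree exactly $P$ with $w(0)=0$, such that each $a_i=1-w/t_i$ has simple roots. Different $a_i$ have no common root. Take
$$\mathcal A=\operatorname{diag}(a_1,\dots,a_r),\qquad \Sigma^{-1}=I+\epsilon E,$$
where $E$ is symmetric with zero diagonal.

Write $\mathcal B=\mathcal A(I+H)$ with $H=\epsilon H_1+\epsilon^2H_2+\cdots$ and $H(0)=0$. By (2),
$$(I+H)D(I+H)^*=I+\epsilon\,(E_{ij}\theta_{ij})_{i,j},\qquad \theta_{ij}(\zeta)=\frac{a_i(1/\zeta)\,a_j(\zeta)}{a_i(\zeta)\,a_j(1/\zeta)}.$$
Thus $(H_1)_{ij}=E_{ij}h_{ij}$, where $h_{ij}$ is the positive-frequency part of $\theta_{ij}$. Outside the disc, $\theta_{ij}$ has poles only at roots of $a_i$, and it is bounded at infinity. With $k_z(\zeta)=\zeta/(\zeta-z)$, we obtain
$$h_{ij}=\sum_{z:\,a_i(z)=0}c_{ij}(z)k_z,\qquad c_{ij}(z)=\frac{a_i(1/z)\,a_j(z)}{z\,a_i'(z)\,a_j(1/z)}, \tag{4}$$
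$$\theta_{ij}(\zeta)-h_{ij}(\zeta)-h_{ji}(1/\zeta)\ \text{ is constant in }\zeta. \tag{5}$$

Both $\det\mathcal A$ and $\det\mathcal B$ are free of zeros in the closed disc and equal one at the origin. By (2), their moduli on the circle are proportional. Hence they coincide, and $\det(I+H)=1$. At second order this reads
$$\operatorname{tr}H_2=\sum_{i<j}E_{ij}^2h_{ij}h_{ji}.$$
Now $a_i(H_2)_{ii}$ is a polynomial of degree at most $P$ vanishing at zero. So $(H_2)_{ii}$ is a combination of the $k_z$ with $a_i(z)=0$. Comparing residues shows that the coefficient of $k_z$ is $\sum_{j\ne i}E_{ij}^2c_{ij}(z)h_{ji}(z)$.

Define
$$d_z(\zeta)=\zeta\,\frac{w(\zeta)-w(z)}{\zeta-z}=\sum_{k=0}^{P-1}z^k\sum_{l>k}w_l\zeta^{l-k}.$$
The inner sums have distinct degrees. By the Vandermonde determinant, the $d_z$ at any $P$ distinct points are linearly independent. Also $d_0=w$, and $d_z=-t_ia_ik_z$ when $a_i(z)=0$. We conclude that, for $i\ne j$,
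$$-t_i\mathcal B_{ij}=\epsilon E_{ij}b_{ij}+O(\epsilon^2),\qquad -t_i(\mathcal B_{ii}-1)=w+\epsilon^2g_i+O(\epsilon^3),$$
where
$$b_{ij}=\sum_{a_i(z)=0}c_{ij}(z)d_z,\qquad g_i=\sum_{j\ne i}E_{ij}^2\sum_{a_i(z)=0}c_{ij}(z)h_{ji}(z)d_z .$$
If all off-diagonal $E_{ij}$ are nonzero and $\epsilon\ne0$ is small, then $\tilde r_3$ is at least the rank of the list
$$w,\qquad b_{ij},\qquad g_i-g_j\qquad(i\ne j). \tag{6}$$

The coefficients in (6) are symmetric in the roots of each $a_i$, and so are rational in $(w,E)$. It therefore suffices to find any real $(w,E)$ at which these formulas are defined and (6) has rank at least $n$. This $w$ need not be stable, and $E$ may have zero entries. Identity (5) persists for such $w$ by rationality.

*Step 2: placing the poles.* Let $\pi$ have degree $P$ and $\pi(0)=1$. Let its roots be simple and consist of $\lfloor P/2\rfloor$ pairs $\{z,1/z\}$ of positive numbers, together with $-1$ if $P$ is odd. Then $\pi(\zeta)=\zeta^P\pi(1/\zeta)$.

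Assign $\lfloor n/2\rfloor$ of these pairs to edges of the complete graph on $\{1,\dots,r\}$. Use distinct edges until all have been used. At most $\lfloor r/2\rfloor$ pairs then remain, and we assign them to the edges of a matching. If $\{z,1/z\}$ is assigned to $\{i,j\}$, put one member in a set $Z_{ij}$ and the other in $Z_{ji}$. Let $E$ be nonzero exactly on the matching.

Choose $\tau_1,\dots,\tau_r$ so that, for each positive root $z$, the $r^2$ numbers $\tau_i-z^P\tau_j$ are distinct. By interpolation, choose $p$ of degree at most $P$ with $p(0)=0$ and $p=\tau_i$ on every $Z_{ij}$. Choose its values at the unassigned roots so that $p(z)-z^Pp(1/z)$ differs there from all $\tau_i-z^P\tau_j$. Put
$$t_i=1+\eta\tau_i,\qquad w^0=1-\pi+\eta p .$$
For small $\eta\ne0$, the polynomial $w^0$ has degree $P$, and $w^0-t_i$ has one simple root $z_i$ near each root $z$ of $\pi$. Since $\pi(1/z_i)=z_i^{-P}\eta\{p(z_i)-\tau_i\}$,
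$$w^0(1/z_i)-t_j=\eta z^{-P}\{\tau_i-z^P\tau_j-p(z)+z^Pp(1/z)+O(\eta)\}.$$
This is nonzero unless $z\in Z_{ij}$. If $z\in Z_{ij}$, then $z_i=z$ and $w^0(1/z)=t_j$ exactly. Fix such an $\eta$. At $w^0$, the denominator in (4) vanishes precisely for $z\in Z_{ij}$, and there the numerator is $(1-t_j/t_i)(1-t_i/t_j)\ne0$.

Now let $w=w^0+su$ with $s\to0$, where $\deg u\le P$ and $u(0)=0$. In each assigned pair, prescribe $u(z)=0$ at one member $z\in Z_{ij}$ and an arbitrary nonzero value at $1/z$. Then $a_i(z)=0$ and $a_j(1/z)=-su(1/z)/t_j$. The root of $a_j$ near $1/z$ moves with nonzero speed, so the denominator of $c_{ji}$ at that root also vanishes to exactly first order. Consequently,
$$s\,h_{ij}\to\bar h_{ij}=\sum_{z\in Z_{ij}}c_zk_z .$$
By (5), $\bar h_{ij}(\zeta)+\bar h_{ji}(1/\zeta)$ is constant. As $k_{1/z}(1/\zeta)=1-k_z(\zeta)$, this gives $c_{1/z}=c_z$. Subject to this relation, the $c_z$ are arbitrary nonzero numbers.

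With $d_z$ now built from $w^0$, we have
$$s\,b_{ij}\to\bar b_{ij}=\sum_{z\in Z_{ij}}c_zd_z,\qquad s^2g_i\to\bar g_i=E_{ij}^2\sum_{z\in Z_{ij}}c_z\bar h_{ji}(z)d_z .$$
In the second formula $j$ is the vertex matched to $i$, and $\bar g_i=0$ if $i$ is unmatched.

*Step 3: the rank of the limit.* If $Z_{ij}=\{z\}$, then $\bar b_{ij}$ is a nonzero multiple of $d_z$. If $Z_{ij}=\{z,z'\}$, then $\bar h_{ji}(z)\neq\bar h_{ji}(z')$ for generic $(c_z,c_{z'})$, because $k_{1/z}$ is injective. In that case $\bar b_{ij}$ and $\bar g_i$ span the same plane as $d_z$ and $d_{z'}$.

Suppose that some vertex is unmatched. Then the differences $\bar g_i-\bar g_j$ include every $\bar g_i$. The limiting list therefore spans $d_0$ and the $d_z$ at all $2\lfloor n/2\rfloor$ assigned roots, and its rank is at least $n$.

Otherwise $r$ is even and $n=r^2$. The $\bar b_{ij}$ and $\bar g_i$ form a basis for the span of the $d_z$ at the $r^2$ assigned roots. The $\bar b_{ij}$ and $\bar g_i-\bar g_j$ span a hyperplane in this space, and we must show that it does not contain $d_0$. This is clear if $P>r^2$.

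If $P=r^2$, all roots of $\pi$ are assigned, and Lagrange interpolation gives
$$d_0=\sum_z\ell_zd_z,\qquad \ell_z=-\frac1{z\pi'(z)},\qquad \ell_{1/z}=-z^P\ell_z\ne\ell_z .$$
Let $\gamma_i$ be the coefficient of $\bar g_i$ when $d_0$ is expanded in the above basis. We need $\sum_i\gamma_i\ne0$. Take a matched edge with $Z_{ij}=\{z,z'\}$, and compare the coefficients at $z,z',1/z,1/z'$. Since $\bar h_{ij}(1/\zeta)+\bar h_{ji}(\zeta)$ is constant,
$$(\gamma_i+\gamma_j)E_{ij}^2\{\bar h_{ji}(z)-\bar h_{ji}(z')\}=\frac{\ell_z-\ell_{1/z}}{c_z}-\frac{\ell_{z'}-\ell_{1/z'}}{c_{z'}} .$$
The right side is nonzero for generic $(c_z,c_{z'})$. Rescaling $E_{ij}$ changes $\gamma_i+\gamma_j$ and leaves the other $\gamma$'s fixed, so we can arrange that $\sum_i\gamma_i\neq0$.

In all cases, (6) has rank at least $n$ for small $s\ne0$. ∎

**Proof of Theorem 2(iii).** The case $m=1$ follows from (ii). It suffices to work in $\mathbb R^m$ with $m\ge2$ and $\Sigma=I$. Let $B_1,\dots,B_{r_3}$ be given by Lemma A.3. We construct a stable network with all weight matrices in their span and with $\tilde r_3=m^2$.

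The construction separates a fast and a slow frequency, in the spirit of Helson and Lowdenslager (1958). Step 2 adapts the classical monodromy argument for piecewise constant Riemann–Hilbert problems (Plemelj, 1964).

*Step 1: networks with two lags.* Let $Y$ be one of the $B_k$, and put $K=Y^\top Y-YY^\top$. Let $u(\zeta)=\zeta+\omega\zeta^2$ with $\omega\in\{1,\mathrm i\}$, and let $\mathcal A=I-\lambda uY$. For small $\lambda>0$, Lemma A.1 gives
$$\mathcal A^*\mathcal A=\mathcal CD\mathcal C^*,\qquad \mathcal A=I-Y_1\zeta-Y_2\zeta^2,\qquad \mathcal C=I-V_1\zeta-V_2\zeta^2, \tag{7}$$
with all $\|Y_k\|,\|V_k\|\le1/4$.

Since $\mathcal A^*\mathcal A=\mathcal A\mathcal A^*+\lambda^2|u|^2K$, the same $D$ appears in the factorization of
$$I+\lambda^2|u|^2\mathcal A^{-1}K(\mathcal A^*)^{-1}.$$
We have $\int|u|^2=2$ and $\int|u|^2u=\bar\omega$. Lemma A.1(c) thus yields
$$D=I+2\lambda^2K+\lambda^3(\bar\omega YK+\omega KY^\top)+O(\lambda^4).$$

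Consider the complex algebra generated, without adjoining an identity, by all these matrices $D-I$. It is finite dimensional and hence closed, so it contains $K$, $YK$ and $KY^\top$. It also contains the pseudoinverse $K^+$, which is a polynomial in $K$ without constant term. By Lemma A.3(a), it contains $Y=YKK^+$ and $Y^\top=K^+KY^\top$. By Lemma A.3(b), it is all of $\mathbb C^{m\times m}$. Fix finitely many instances of (7) whose matrices $D_1-I,\dots,D_J-I$ already generate it.

*Step 2: a piecewise constant spectrum.* Choose disjoint arcs $\mathcal I_0,\dots,\mathcal I_J$ in the upper half circle. Define step functions $Y_k(z)$, $V_k(z)$ and $\Psi(z)$ as follows. On $\mathcal I_j$ with $j\ge1$, they equal the matrices $Y_k$, $V_k$ and $D_j$ of the $j$th instance. On the mirror arcs they take the complex conjugate values. Elsewhere, including on $\mathcal I_0$, they equal $0$, $0$ and $I$.

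Factor $\Psi=\mathcal FD_0\mathcal F^*$ by Lemma A.1. Then $Z=\Psi^{-1}\mathcal F$ is bounded and has only nonpositive frequencies. We claim that the Taylor coefficients of $\mathcal F-I$ span $\mathbb C^{m\times m}$.

Let a linear functional $\ell$ vanish on these coefficients. Call a matrix $M$ *good* if $\ell(M\mathcal F)=\ell(I)$ almost everywhere on the circle. The identity is good. By the F. and M. Riesz uniqueness theorem, a bounded function with one-sided frequencies is constant if it is constant on an arc.

Suppose that $M$ is good. Then $\ell(MD_jZ)=\ell(I)$ on $\mathcal I_j$, and hence almost everywhere. Since $Z=\mathcal F$ on $\mathcal I_0$, we get $\ell(MD_j\mathcal F)=\ell(I)$ on $\mathcal I_0$, and hence almost everywhere. So $MD_j$ is good.

It follows that every product $M$ of the $D_j$ is good, and averaging over the circle gives $\ell(M)=\ell(I)$. A nonempty product of the $D_j-I$ is a combination of such products with coefficients summing to zero, so $\ell$ vanishes on it. Step 1 now gives $\ell=0$, which proves the claim.

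*Step 3: a network with finitely many lags.* Let $Y_{k,n}$ and $V_{k,n}$ be the Fejér means of degree $\lfloor n/2\rfloor$ of the step functions. They have norm at most $1/4$ and converge in $L^2$. Define the polynomials
$$\mathcal A_n=I-z^nY_{1,n}-z^{2n}Y_{2,n},\qquad \mathcal C_n=I-z^nV_{1,n}-z^{2n}V_{2,n}.$$
Both equal $I$ at the origin and are within $1/2$ of $I$ on the closed disc. The coefficients of $\mathcal A_n-I$ are real combinations of the $B_k$. Thus $\mathcal A_n$ is a stable network of the form (1).

Applying (7) pointwise with $\zeta=z^n$ shows that
$$\mathcal A_n^*\mathcal A_n-\mathcal C_n\Psi\mathcal C_n^*\to0\quad\text{in }L^2 .$$
The factor of the second term is $\mathcal C_n\mathcal F$, whose Taylor coefficients of order below $n/2$ are those of $\mathcal F$. By Lemma A.1(b), each fixed coefficient of the backward polynomial of $\mathcal A_n$ converges to the corresponding coefficient of $\mathcal F$. Step 2 gives $\tilde r_3=m^2$ for large $n$.

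Padding with zero matrices gives an example for every $P\ge\deg\mathcal A_n$. Only finitely many $m$ occur for given ranks, so $P_0$ does not depend on $N$. ∎

**Proof of Theorem 3.** Take $\Sigma=I$ and $w(z)=\sum_jw_jz^j$. If $B$ is normal, then $\mathcal A^*\mathcal A=\mathcal A\mathcal A^*$, so $\mathcal B=\mathcal A$. If $w$ is a multiple of $z^j$, substitute $z^j$ in the factorization for one lag. In both cases $\tilde r_3=1$.

Conversely, suppose that $\mathcal B=I-v(z)M$ with $v(0)=0$, that $w$ is not a monomial, and that $B$ is not symmetric. By (2),
$$I-wB-\bar wB^\top+|w|^2B^\top B=D-vMD-\bar vDM^\top+|v|^2MDM^\top .$$
The antisymmetric parts give $(w-\bar w)(B-B^\top)=(v-\bar v)(MD-DM^\top)$. Hence $v$ is proportional to $w$, and we may take $v=w$.

The highest frequency of $|w|^2$ is positive and smaller than $\deg w$. So $1,w,\bar w,|w|^2$ are linearly independent. Comparing their coefficients gives $D=I$, $M=B$ and $B^\top B=BB^\top$. ∎

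**Proof of Theorem 4.** Rescale $\Phi$, which does not change $\mathcal B$, so that $\kappa^{-1}I\preceq\Phi\preceq I$. In the notation of Lemma A.1, put
$$Z_d=\sum_{k=0}^{d-1}(\mathrm{Id}-\mathcal T_\Phi)^kI .$$
Since $\|\mathrm{Id}-\mathcal T_\Phi\|\le1-1/\kappa$, every unit vector $x$ satisfies
$$\|(\mathcal B-\Phi Z_d)x\|_{L^2}\le\kappa(1-1/\kappa)^d\le\epsilon .$$
Let $-A_j'^\top$ be the $j$th Fourier coefficient of $\Phi Z_d$. Parseval's identity gives the error bound.

The coefficients of $\mathcal A$ span a space of dimension at most $r_3+1$, so those of $\Phi$ span one of dimension at most $(r_3+1)^2$. Each coefficient of $\Phi Z_d$ is a combination of products of between $1$ and $d$ coefficients of $\Phi$. The temporal rank is therefore at most $\sum_{k=1}^d(r_3+1)^{2k}\le2(r_3+1)^{2d}$. ∎

**Proof of Corollary 1.** Let $P\ge2$. If $r<N$, Theorem 2(i) gives $\tilde r_1=\tilde r_2\ge\min\{N,2r\}>r$. If $r=N$ and the constraint is nontrivial, Theorem 2(ii) gives $\tilde r_3=\min\{P,N^2\}>r_3$. For $P=1$, the matrix $\tilde A_1=\Gamma_0A_1^\top\Gamma_0^{-1}$ has the rank of $A_1$. ∎

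**Proof of Theorem 5.** We have $2\le L\le P$. Take the example from the proof of Theorem 2(i) with $L$ lags, and pad it with zeros. By Lemma A.2, it satisfies
$$\operatorname{rank}(\Gamma_1^\top,\dots,\Gamma_L^\top)\ge\min\{m,Lr\}>r_1 .$$
So $\delta>0$ generically.

In contrast, $\sigma_{r_1+1}(\Gamma_1,\dots,\Gamma_L)=0$, because $\operatorname{col}(\Gamma_k)\subseteq\operatorname{col}(U_1)$ for $k\ge1$. Reversing the sample transposes each $\hat\Gamma_k$. By Weyl's inequality, the rule is correct whenever
$$\max_{k\le L}\|\hat\Gamma_k-\Gamma_k\|\le\Lambda\eta,\qquad \eta=\delta/(3\sqrt L\Lambda).$$
Here $\eta\le1$, since $\|\Gamma_k\|\le\Lambda$.

For unit vectors $u,v$, the variable $u^\top\hat\Gamma_kv$ is a quadratic form in the stacked sample. Its matrix has operator norm and squared Frobenius norm at most $2/T$. The covariance of the stacked sample has norm at most $\Lambda$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013), together with two $1/4$-nets of the sphere, gives
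$$\mathbb P\big(\|\hat\Gamma_k-\Gamma_k\|>\Lambda\eta\big)\le2\cdot9^{2N}e^{-c'T\eta^2}.$$
A union bound over $k\le L$ completes the proof. ∎

### A.2 Three Auxiliary Lemmas

We use the following theorem of Wiener and Masani (1957, 1958). Let $\Phi$ be a measurable Hermitian matrix function on the circle with $\alpha I\preceq\Phi\preceq\beta I$, where $\alpha>0$. Then $\Phi$ has a unique factorization $\Phi=\mathcal BD\mathcal B^*$ in which $D$ is constant and positive definite, $\mathcal B$ and $\mathcal B^{-1}$ are bounded and analytic in the disc, and $\mathcal B(0)=I$.

The first lemma collects standard consequences of their method. Let $\Pi$ be the projection onto nonpositive frequencies, and define $\mathcal T_\Phi Z=\Pi(\Phi Z)$ on the range of $\Pi$.

**Lemma A.1.** *For such $\Phi$, the following hold.*

*(a) With $Z=\mathcal T_\Phi^{-1}I$, we have $\mathcal B=\Phi Z$ and $D^{-1}=\int Z$. If $\Phi$ is a trigonometric polynomial of degree $P$, then $\mathcal B$ is a polynomial of degree at most $P$.*

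*(b) For fixed $\alpha,\beta$, the map $\Phi\mapsto\mathcal B$ is Lipschitz from $L^2$ to $L^2$.*

*(c) If $\Phi=I+R$ with $\|R\|_\infty\le1/2$, then $D=I+\int R+O(\|R\|_\infty^2)$.*

*Proof.* The operator $\mathcal T_\Phi$ is self-adjoint with spectrum in $[\alpha,\beta]$. The function $Z=(\mathcal B^*)^{-1}D^{-1}$ has only nonpositive frequencies and satisfies $\Phi Z=\mathcal B$. So $\mathcal T_\Phi Z=I$, and (a) follows.

By (a), $D\succeq\alpha I$. Hence $\mathcal B$ and $Z=\Phi^{-1}\mathcal B$ are bounded in terms of $\alpha$ and $\beta$. Part (b) then follows from
$$Z'-Z=\mathcal T_{\Phi'}^{-1}\Pi\{(\Phi-\Phi')Z\}.$$
For (c), the Neumann series for $\mathcal T_\Phi^{-1}$ gives $D^{-1}=I-\int R+O(\|R\|_\infty^2)$. ∎

**Lemma A.2.** *Let $\Sigma=I$. With the blocks $k=1,\dots,P$ placed side by side,*
$$\tilde r_1=\operatorname{rank}(\Gamma_k^\top)_k=\operatorname{rank}\Big(\sum_{j=0}^{P-k}\Gamma_jA_{k+j}^\top\Big)_k,\qquad \tilde r_2=\operatorname{rank}\Big(A_k-\sum_{j=1}^{P-k}A_j^\top A_{k+j}\Big)_k .$$

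*Proof.* The matrix $(\tilde A_1,\dots,\tilde A_P)$ equals $(\Gamma_1^\top,\dots,\Gamma_P^\top)$ times the inverse covariance of $(y_{t+1},\dots,y_{t+P})$. This is the first equality. The Yule–Walker equations read
$$\Gamma_k^\top-\sum_{j=1}^{k-1}\Gamma_{k-j}^\top A_j^\top=\sum_{j=0}^{P-k}\Gamma_jA_{k+j}^\top .$$
The left side is an invertible block triangular transformation of $(\Gamma_k^\top)_k$, which gives the second equality.

By (2), the $k$th Fourier coefficient of $\Phi$ is
$$-A_k+\sum_{j=1}^{P-k}A_j^\top A_{k+j}=-\tilde A_k^\top D+\sum_{j=1}^{P-k}\tilde A_{k+j}^\top D\tilde A_j .$$
The right side is an invertible block triangular transformation of $(\tilde A_k^\top)_k$, whose rank is $\tilde r_2$. ∎

**Lemma A.3.** *If $m\ge2$, there are real $m\times m$ matrices $B_k=U_1G_kU_2^\top$, $1\le k\le r_3$, with $G_k\in\mathbb R^{r_1\times r_2}$, such that*

*(a) $\operatorname{col}(B_k^\top)\subseteq\operatorname{col}(B_k^\top B_k-B_kB_k^\top)$ for each $k$;*

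*(b) the nonempty products of the $B_k$ and $B_k^\top$ span $\mathbb R^{m\times m}$.*

*Proof.* The column space of the commutator lies in $\operatorname{col}(B_k)+\operatorname{col}(B_k^\top)$. So (a) holds when each commutator has rank $\min\{m,2r\}$. Each of these conditions, and also (b), follows from the nonvanishing of a polynomial in the factors. It suffices to satisfy them one at a time.

Any matrix of rank at most $r$ can be taken as $B_k$. Use a direct sum of blocks $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and at most one $3\times3$ nilpotent shift with weights $1$ and $2$, of total size $\min\{m,2r\}$, padded with zeros. Its rank is at most $r$, and its commutator is diagonal with $\min\{m,2r\}$ nonzero entries.

For (b), recall that $r_1\le r_2r_3$ and $r_2\le r_1r_3$. For generic $G_k$, both $\sum_kG_kG_k^\top$ and $\sum_kG_k^\top G_k$ are therefore positive definite with simple eigenvalues. Take $U_1,U_2$ with orthonormal columns. Let $u_i$ and $v_j$ be the unit eigenvectors of $\sum_kB_kB_k^\top$ and $\sum_kB_k^\top B_k$ with nonzero eigenvalues.

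After a generic rotation of $U_2$, these vectors span $\mathbb R^m$ and all $u_i^\top v_j$ are nonzero. The span of the products contains the spectral projections $u_iu_i^\top$ and $v_jv_j^\top$. Multiplying them gives all $u_iv_j^\top$, $v_ju_i^\top$, $u_iu_{i'}^\top$ and $v_jv_{j'}^\top$, which span $\mathbb R^{m\times m}$. ∎
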